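\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\msr}{\mathscr}
\newcommand{\di}{\,\mathrm d}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\law}{\xrightarrow[N\to\infty]{\msr L}}
\allowdisplaybreaks

\begin{document}

\title{\textsc{\Large Berry-Esseen Bounds and Rough Observables\\ in Mean Field Neural Network Training}}
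\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a shallow neural network of width $N$, trained by mini-batch stochastic gradient descent with an added noise of size $N^{-\beta}$. For $\beta>3/4$, Descours and Lacour proved a central limit theorem for observables that are Fr\'echet differentiable on a Sobolev space of negative order. We strengthen this result in three ways. We determine the limit for every $\beta\geq1/2$, including the critical value $3/4$, with explicit mean and covariance. For observables with a Lipschitz differential and a nondegenerate limit, we prove a Berry-Esseen bound over convex sets at the optimal rate $N^{-1/2}$.

We then remove the differentiability assumption. If the initialization has finite Fisher information, the joint law of the trained parameters is contiguous to that of an independent sample from the mean field distribution, even without added noise. Every statistic that is asymptotically linear for independent samples is therefore asymptotically Gaussian for the network. For $\beta=1/2$ and for $\beta\geq1$, this covers all square integrable test functions, all Donsker classes, and Hadamard differentiable functionals such as quantiles.
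\end{abstract}

{\footnotesize\textbf{Mathematics Subject Classification (MSC2020):} 68T07, 60F05, 60F17, 60K35.}

\section{Introduction}

A two-layer neural network of width $N$ averages the outputs of $N$ neurons, each of which carries a parameter in $\R^d$. We study its training by stochastic gradient descent (SGD), with mini-batches and an added Gaussian noise of size $N^{-\beta}$. The empirical distribution $\mu_t^N$ of the parameters after $\lfloor Nt\rfloor$ steps approaches a deterministic measure $\bar\mu_t$, see for instance the work by S.Mei, A.Montanari \& P.-M.Nguyen~\cite{MMN}. The convergence of the fluctuations
\[
\eta_t^N:=\sqrt N(\mu_t^N-\bar\mu_t)
\]
was proved by J.Sirignano \& K.Spiliopoulos~\cite{SS} without added noise, and by A.Descours, A.Guillin, M.Michel \& B.Nectoux~\cite{DGMN} for $\beta>3/4$. The covariance of the limit $\bar\eta_t$ was computed through a backward equation by A.Descours, A.Guillin, G.Lacour, M.Michel, B.Nectoux \& P.Stos~\cite{DGLMNS}.

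What one measures on a network is an observable $\Phi(\mu_t^N)\in\R^\ell$. Building on the above results, A.Descours \& G.Lacour~\cite[Theorem~1]{DL} proved that $\sqrt N(\Phi(\mu_t^N)-\Phi(\bar\mu_t))$ converges in law to the Gaussian vector $D\Phi(\bar\mu_t)\bar\eta_t$. They assume that $\beta>3/4$, that the initialization is compactly supported, and that $\Phi$ is Fr\'echet differentiable on the dual of a weighted Sobolev space of order at least $4\lceil d/2\rceil+7$. Their covariance formula~\cite[Corollary~2]{DL} further requires the differential to be represented by functions in $\mc C_b^\infty$. Three questions remain. How accurate is the Gaussian approximation at a given width? What happens when $\beta\leq3/4$? Is any smoothness of the observable needed?

Fix $t>0$ and $\beta\in[1/2,\infty]$, where $\beta=\infty$ means that no noise is added. The noise acts as a viscosity
\[
\kappa_N:=N^{1-2\beta},
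\]
whose limit $\kappa_\infty$ is $1$ if $\beta=1/2$ and $0$ otherwise. Section~\ref{sec:dynamics} defines the mean field trajectory $\bar\mu^\kappa$ with viscosity $\kappa$, a covariance matrix $\Gamma^\kappa(\varphi)$ and a bias $\mathfrak b(\varphi)$, see \eqref{eq:Gamma} and \eqref{eq:bias}. We write $\bar\mu:=\bar\mu^{\kappa_\infty}$ and $\Gamma:=\Gamma^{\kappa_\infty}$. Let $\msr H$ be the dual of any separable Hilbert space $\msr V$ of $\mc C^2$ functions with polynomial growth, as in Section~\ref{ssec:framework}. Distances between laws on $\R^\ell$ are measured by
\[
\mathsf d(Y,Y'):=\sup_{A\subset\R^\ell\text{ convex Borel}}\big|\P(Y\in A)-\P(Y'\in A)\big|.
\]
Our first result answers the first two questions. The assumptions are listed in Section~\ref{ssec:assumptions}.

\begin{thm}[Differentiable observables]\label{thm:smooth}
Assume \ref{A:ind}--\ref{A:batch}. Let $\Phi:\msr H\to\R^\ell$ be Borel and Fr\'echet differentiable at $\bar\mu_t$. Identify $D\Phi(\bar\mu_t)$ with $\varphi\in\msr V^\ell$, and set $\Sigma:=\Gamma(\varphi)$.
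\begin{enumerate}[label=(\roman*)]
\item The following limits hold:
\begin{align*}
\sqrt N\big(\Phi(\mu_t^N)-\Phi(\bar\mu_t)\big)&\law\mc N(0,\Sigma)&&\text{if }\beta=\tfrac12\text{ or }\beta>\tfrac34,\\
\sqrt N\big(\Phi(\mu_t^N)-\Phi(\bar\mu_t)\big)&\law\mc N(\mathfrak b(\varphi),\Sigma)&&\text{if }\beta=\tfrac34,\\
N^{2\beta-1}\big(\Phi(\mu_t^N)-\Phi(\bar\mu_t)\big)&\xrightarrow[N\to\infty]{\P}\mathfrak b(\varphi)&&\text{if }\tfrac12<\beta<\tfrac34.
\end{align*}
\item Assume also that \ref{A:rate} holds, that $D\Phi$ exists and is Lipschitz near $\bar\mu_t$, and that $\Sigma$ is invertible. Then, for every $\beta\in[1/2,\infty]$, the matrices $\Sigma_N:=\Gamma^{\kappa_N}(D\Phi(\bar\mu_t^{\kappa_N}))$ converge to $\Sigma$, and there is $C>0$ such that, for all large $N$,
\[
\mathsf d\Big(\sqrt N\big(\Phi(\mu_t^N)-\Phi(\bar\mu_t^{\kappa_N})\big),\,\mc N(0,\Sigma_N)\Big)\leq\frac C{\sqrt N}.
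\]
\end{enumerate}
\end{thm}

The case $\beta>3/4$ of (i) contains Theorem~1 and Corollary~2 of~\cite{DL}. It needs no compact support, and it gives the covariance formula for every differentiable observable, an extension left open there. At $\beta=3/4$, the authors of~\cite{DGMN} proved tightness and identified an additional drift for $d=1$ and the test function $|w|^2$. Assertion~(i) gives the limit at time $t$ in general. Assertion~(ii) shows that the threshold $3/4$ comes only from the centering. With the usual centering, the rates are as follows.

\begin{coro}[Sharp rates]\label{coro:rates}
Under the assumptions of Theorem~\ref{thm:smooth}(ii), set
\[
\mathsf d_N(\Phi):=\mathsf d\Big(\sqrt N\big(\Phi(\mu_t^N)-\Phi(\bar\mu_t)\big),\,\mc N(0,\Sigma)\Big).
\]
If $\beta=1/2$ or $\beta\geq1$, then $\mathsf d_N(\Phi)=O(N^{-1/2})$. If $3/4<\beta<1$, then $\mathsf d_N(\Phi)=O(N^{3/2-2\beta})$, and this is the exact order whenever $\mathfrak b(\varphi)\neq0$. The order $N^{-1/2}$ cannot be improved either: if $\Phi=\la\varphi,\cdot\ra$ with $\varphi\in\msr V$ and $\Gamma(\varphi)>0$, then $\mathsf d_N(\Phi)+\mathsf d_N(e^\Phi)\geq cN^{-1/2}$ for some $c>0$.
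\end{coro}

Quantitative central limit theorems for mean field systems appear in the works by M.Duerinckx~\cite{Due}, by A.Bernou \& M.Duerinckx~\cite{BD}, by S.Bourguin \& K.Spiliopoulos~\cite{BS} and by Z.Hao, X.Zhang \& X.Zhao~\cite{HZZ}. Nonlinear functionals of interacting diffusions are treated by B.Jourdain \& A.Tse~\cite{JT}. These works concern continuous time dynamics without mini-batch noise, which is shared by all neurons and contributes to the limit. Some of their bounds are uniform in time, and ours are not. Closest to our setting, B.Gess, R.Gvalani \& V.Konarovskyi~\cite{GGK} obtain the optimal Wasserstein rate for a stochastic partial differential equation modelling SGD. Their comparison with SGD itself has an error $o(N^{-1/2})$, which gives no rate for the rescaled fluctuations. We know of no earlier Berry-Esseen bound for the algorithm in this regime.

The proof does not use the functional central limit theorem. We apply the duality idea of~\cite{DGLMNS} at finite $N$, and write the fluctuation as a sum of independent contributions of neurons and batches, plus a remainder. As in~\cite{Due}, we control the effect of resampling one source of randomness. An inequality of Q.-M.Shao \& Z.-S.Zhang~\cite{SZ} then gives the rate.

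We now turn to the third question. Write $\mathbf W^N$ for the vector of the $N$ parameters after $\lfloor Nt\rfloor$ steps, and set
\[
\lambda_N:=\bar\mu_t^{\kappa_N}\quad\text{if }\tfrac12<\beta<1,\qquad\lambda_N:=\bar\mu_t\quad\text{if }\beta=\tfrac12\text{ or }\beta\geq1.
\]
The additional Assumption~\ref{A:fisher} says that the initial law has finite Fisher information. It holds for nondegenerate Gaussian initializations.

\begin{thm}[Contiguity and rough observables]\label{thm:rough}
Assume \ref{A:ind}--\ref{A:batch} with $q=0$, and \ref{A:fisher}. Let $\beta\in[1/2,\infty]$.
\begin{enumerate}[label=(\roman*)]
\item If Borel sets $A_N\subset(\R^d)^N$ satisfy $\lambda_N^{\otimes N}(A_N)\to0$, then $\P(\mathbf W^N\in A_N)\to0$.
\item The quadratic form $\Gamma$ extends continuously from $\mc C_b^2$ to $L^2(\bar\mu_t)$.
\item Let $\Phi_N:(\R^d)^N\to\R^\ell$ and $\varphi:\R^d\to\R^\ell$ be Borel, with $|\varphi|^2$ uniformly integrable under $(\lambda_N)_N$, and let $c_N\in\R^\ell$. Suppose that, for independent $Y^1,\dots,Y^N$ with law $\lambda_N$,
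\[
\Phi_N(Y^1,\dots,Y^N)=c_N+\frac1N\sum_{i=1}^N\big(\varphi(Y^i)-\la\varphi,\lambda_N\ra\big)+o_\P(N^{-1/2}).
\]
Then $\sqrt N\big(\Phi_N(\mathbf W^N)-c_N\big)$ converges in law to $\mc N(0,\Gamma(\varphi))$.
\end{enumerate}
\end{thm}

The condition on $\varphi$ holds for every bounded Borel function. It reduces to square integrability when $\lambda_N=\bar\mu_t$, and in that case we also obtain uniform limit theorems.

\begin{coro}[Donsker classes]\label{coro:donsker}
Under the assumptions of Theorem~\ref{thm:rough}, let $\beta=1/2$ or $\beta\geq1$. Let $\mc F$ be a $\bar\mu_t$-Donsker class with a finite, integrable envelope. Then $\eta_t^N$ converges in law in $\ell^\infty(\mc F)$ to a tight centered Gaussian process $\mathbb G$ with covariance $\Gamma$. Its paths lie in the space $\mathbb D_0$ of functions that are uniformly continuous for $\varrho(f,g):=\Var_{\bar\mu_t}(f-g)^{1/2}$. If $\Phi$ is defined at $\bar\mu_t$ and at the empirical measures, and is Hadamard differentiable at $\bar\mu_t$ tangentially to $\mathbb D_0$, then
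\[
\sqrt N\big(\Phi(\mu_t^N)-\Phi(\bar\mu_t)\big)\law D\Phi(\bar\mu_t)\mathbb G.
\]
\end{coro}

Comparing a particle system with a product measure is a classical idea. For nondegenerate diffusions, Girsanov's formula gives central limit theorems for square integrable test functions, see the works by A.-S.Sznitman~\cite{Szn84} and by T.Shiga \& H.Tanaka~\cite{ST}. Relative entropy bounds were obtained by P.-E.Jabin \& Z.Wang~\cite{JW}, also without diffusion, under exponential moment conditions on the logarithmic gradient of the limit density. Such bounds were applied to fluctuations by Z.Wang, X.Zhao \& R.Zhu~\cite{WZZ}. Here there may be no added noise, and the relative entropy may be infinite because the mini-batches move the support. We view training as a perturbation of the identity of $(\R^d)^N$, in the spirit of the work by R.Ramer~\cite{Ram} on Gaussian measures. We then adapt Le Cam's expansion of square roots of likelihood ratios, presented in the book by A.van der Vaart~\cite[Chapters~6 and~7]{vdV}, to dependent factors. Remark~\ref{rmk:fisher} shows that \ref{A:fisher} cannot be dropped.

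\begin{ex}
Magnitude pruning deletes the neurons whose parameter satisfies $|w|\leq R$. If $\sigma_x(w)$ is the output of a neuron at the input $x$, the pruned network returns $\la\sigma_x\mathbf 1_{\{|w|>R\}},\mu_t^N\ra$. The test function is in general discontinuous, so that~\cite{DL} does not apply. For fixed $x$, these functions form a bounded Vapnik-Chervonenkis subgraph class, and Corollary~\ref{coro:donsker} gives a Gaussian limit for the whole curve indexed by $R\geq0$. It also applies to an empirical quantile of the norms $|w|$, whenever the distribution function of $|w|$ under $\bar\mu_t$ has a positive derivative at the limiting quantile, see~\cite[Section~21.2]{vdV}.\hfill$\diamond$
\end{ex}

Section~\ref{sec:dynamics} describes the algorithm and the limiting objects. Section~\ref{sec:prelim} gives the function spaces, the assumptions and two inequalities from the literature. The results are proved in Section~\ref{sec:proofs}, with the help of four lemmas established in Appendix~\ref{app}.

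\section{Mean field dynamics of noisy training}\label{sec:dynamics}

The data $(x,y)\in\mc X\times\R$ have law $\pi$, where $\mc X$ is a Borel subset of a Euclidean space. Given an activation function $\sigma^*$, we write $\sigma_x:=\sigma^*(\cdot,x)$. At step $k$ the parameters are $W_k^1,\dots,W_k^N$, their empirical measure is $\nu_k$, and the network predicts $\la\sigma_x,\nu_k\ra$. The mini-batch $B_k$ consists of the points $(x_k^j,y_k^j)$, $1\leq j\leq|B_k|$, and has empirical measure $\pi_k$. For a learning rate $\alpha>0$, set
\[
b_k(w,\mu):=\alpha\int\big(y-\la\sigma_x,\mu\ra\big)\nabla\sigma_x(w)\di\pi_k(x,y),
\]
and define $b(w,\mu)$ in the same way with $\pi$ in place of $\pi_k$. For the quadratic loss, the algorithm reads
\begin{equation}\label{eq:sgd}\tag{SGD}
W_{k+1}^i=W_k^i+\frac1Nb_k(W_k^i,\nu_k)+\frac{\ve_k^i}{N^\beta},\qquad\mu_t^N:=\nu_{\lfloor Nt\rfloor}.
\end{equation}

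Let $\kappa\in[0,1]$, let $W_0$ have the initial law $\mu_0$, and let $Z$ be an independent Brownian motion. The trajectory $\bar\mu^\kappa$ is defined by
\begin{equation}\label{eq:mkv}
X_s=W_0+\int_0^sv_r(X_r)\di r+\sqrt\kappa Z_s,\qquad v_s:=b(\cdot,\bar\mu_s^\kappa),\qquad\bar\mu_s^\kappa:=\mathrm{Law}(X_s).
\end{equation}
The interaction kernel is bounded and Lipschitz under our assumptions, so this equation is well posed, see the lectures by A.-S.Sznitman~\cite[Theorem~I.1.1]{Szn91}. For $\kappa=0$ it gives the limit considered in~\cite{DGMN,DL}.

For a test function $g$, set
\[
K_sg(w):=\alpha\int\la\nabla g\cdot\nabla\sigma_x,\bar\mu_s^\kappa\ra\sigma_x(w)\di\pi,\qquad
Q_s[g](x,y):=\big(y-\la\sigma_x,\bar\mu_s^\kappa\ra\big)\la\nabla g\cdot\nabla\sigma_x,\bar\mu_s^\kappa\ra.
\]
Let $f=f^{\kappa,\varphi}$ solve the backward equation
\begin{equation}\label{eq:backward}
\partial_sf_s+v_s\cdot\nabla f_s+\frac\kappa2\Delta f_s=K_sf_s,\qquad f_t=\varphi,
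\end{equation}
in the mild sense of Lemma~\ref{lem:backward}. For $\kappa=0$, this is the equation of~\cite{DGLMNS}. For scalar $\varphi$ we define
\begin{align}
\Gamma^\kappa(\varphi)&:=\Var_{\mu_0}(f_0)+\kappa\int_0^t\la|\nabla f_s|^2,\bar\mu_s^\kappa\ra\di s+\alpha^2m_\infty\int_0^t\Var_\pi(Q_s[f_s])\di s,\label{eq:Gamma}\\
\mathfrak b(\varphi)&:=\frac12\int_0^t\la\Delta f_s^{0,\varphi},\bar\mu_s^0\ra\di s,\label{eq:bias}
\end{align}
where $m_\infty:=\lim_k\E[1/|B_k|]$. The three terms of \eqref{eq:Gamma} come from the initialization, the added noise and the mini-batches. For $\varphi=(\varphi_1,\dots,\varphi_\ell)$, the bias is taken componentwise, and $\Gamma^\kappa(\varphi)$ is the matrix of the associated bilinear form evaluated at the pairs $(\varphi_i,\varphi_j)$.

\section{Preliminary results}\label{sec:prelim}

\subsection{Functional framework}\label{ssec:framework}

For $q\geq0$, let $\mc C_q^j$ be the space of $\mc C^j$ functions on $\R^d$ such that
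\[
\|g\|_{j,q}:=\max_{0\leq l\leq j}\,\sup_w\frac{|\nabla^lg(w)|}{(1+|w|)^q}<\infty.
\]
We write $\mc C_b^j$ when $q=0$. Matrices carry the operator norm, and $\|\cdot\|_r$ with a single index is the norm of $L^r(\P)$.

We fix $q\geq0$ and a separable Hilbert space $\msr V$ continuously embedded in $\mc C_q^2$, and set $\msr H:=\msr V'$. Then
\begin{equation}\label{eq:dirac}
\|\delta_w-\delta_{w'}\|_{\msr H}\leq C(1+|w|+|w'|)^q|w-w'|,
\end{equation}
and a probability measure $\mu$ with a moment of order $q+1$ is identified with $\int\delta_w\di\mu(w)\in\msr H$. One may take for $\msr V$ the span of finitely many functions of $\mc C_q^2$. One may also take the Sobolev space $\mc H^{J,q}$ with weight $(1+|w|^{2q})^{-1}$, for any integer $J>d/2+2$, see the work by B.Fernandez \& S.M\'el\'eard~\cite[Section~2]{FM}. The choice made in~\cite{DL} is $q=\lceil d/2\rceil+2$ and $J\geq4\lceil d/2\rceil+7$.

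\subsection{Assumptions and known results}\label{ssec:assumptions}

The first four assumptions are used throughout.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A:ind} (Sampling). The variables $W_0^i\sim\mu_0$, $\ve_k^i\sim\mc N(0,I_d)$, $(x_k^j,y_k^j)\sim\pi$ and $|B_k|\in\{1,2,\dots\}$ are mutually independent.
\item\label{A:sigma} (Activation). The function $\sigma^*$ is Borel, $\sigma_x\in\mc C_b^3$ for all $x$, and $\sup_x\|\sigma_x\|_{3,0}<\infty$.
\item\label{A:mom} (Moments). With $p:=4q+4$, we have $\E|y|^p+\E|W_0^1|^p<\infty$.
\item\label{A:batch} (Batch sizes). The numbers $m_k:=\E[1/|B_k|]$ converge to some $m_\infty$.
\end{enumerate}
The next one is used only for rates, and the last one only for rough observables.
\begin{enumerate}[label=\textbf{A\arabic*},resume]
\item\label{A:rate} (Stabilization of the batch sizes). We have $\sum_{k<n}|m_k-m_\infty|=O(\sqrt n)$.
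\item\label{A:fisher} (Finite Fisher information). The law $\mu_0$ has a density $\psi^2$ with $0\leq\psi\in H^1(\R^d)$.
\end{enumerate}
The hypotheses of~\cite{DL}, with independence understood as mutual independence, imply \ref{A:ind}--\ref{A:batch} for their value of $q$. They also imply \ref{A:rate} when the limiting batch size is finite. Indeed, if the independent integers $|B_k|$ converge almost surely to a finite $|B_\infty|$, this limit is constant by the zero-one law, and $\sum_k\P(|B_k|\neq|B_\infty|)<\infty$ by the second Borel-Cantelli lemma.

From now on, $C$ and $c$ are positive constants. They may depend on $t$, on the dimensions, on the model and on the observable, but not on $N$, on $\kappa\in[0,1]$, or on the indices of steps and neurons.

By \ref{A:sigma} and It\^o's formula, $s\mapsto\la\sigma_x,\bar\mu_s^\kappa\ra$ is Lipschitz uniformly in $x$. Hence $\|v_s\|_{2,0}\leq C$ and $\|v_r-v_s\|_{2,0}\leq C|r-s|$. For $s\leq r\leq t$, let $\Psi_{s,r}=\Psi_{s,r}^\kappa$ be the flow of $\mathrm dX=v_r(X)\di r+\sqrt\kappa\di Z_r$. The noise is additive, so the theory of ordinary differential equations applies to each path. Thus $\Psi_{s,r}$ is an orientation preserving $\mc C^2$ diffeomorphism, the first two derivatives of $\Psi_{s,r}$ and of its inverse are bounded by $C$, and
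\begin{equation}\label{eq:flow}
\big|\Psi_{s,r}(w)-w-\sqrt\kappa(Z_r-Z_s)\big|+\big|\nabla\Psi_{s,r}(w)-I\big|\leq C(r-s).
\end{equation}
The operators $P_{s,r}g:=\E[g\circ\Psi_{s,r}]$ are therefore uniformly bounded on $\mc C_q^j$ and on $\mc C_b^j$ for $j\leq2$.

We shall use two known inequalities. The first is due to Q.-M.Shao \& Z.-S.Zhang~\cite[Theorem~2.1 and Corollary~2.2]{SZ}, and is stated here after a linear change of variables.

\begin{thm}[Berry-Esseen bound for nonlinear statistics]\label{thm:SZ}
Let $(\omega_j)$ be finitely many independent random elements. Let $\xi_j$ be a centered $\R^\ell$-valued function of $\omega_j$, and suppose that $L:=\sum_j\xi_j$ satisfies $\Cov(L)\geq c_0I$ with $c_0>0$. Let a random vector $Y$, an event $O$ and a random variable $\Upsilon\geq|Y-L|\mathbf 1_O$ be determined by $(\omega_j)$, and let $\Upsilon^{(j)}$ be independent of $\omega_j$. Then
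\[
\mathsf d\big(Y,\mc N(0,\Cov(L))\big)\leq C_{\ell,c_0}\Big(\sum_j\E|\xi_j|^3+\E[|L|\Upsilon]+\sum_j\E\big[|\xi_j||\Upsilon-\Upsilon^{(j)}|\big]\Big)+\P(O^c).
\]
\end{thm}

The second can be found in the work by P.Haj{\l}asz~\cite{Haj}.

\begin{thm}[Pointwise Sobolev inequality]\label{thm:Haj}
If $\psi\in H^1(\R^d)$, there is $0\leq\mathfrak g\in L^2(\R^d)$ such that $|\psi(w)-\psi(w')|\leq|w-w'|(\mathfrak g(w)+\mathfrak g(w'))$ for all $w,w'$ outside a Lebesgue null set.
\end{thm}

\section{Proofs of the results}\label{sec:proofs}

We set $h:=1/N$, $n:=\lfloor Nt\rfloor$, $t_k:=kh$ and $\kappa:=\kappa_N$, and write
\[
\rho_s:=\bar\mu_s^{\kappa},\qquad e_k:=\nu_k-\rho_{t_k},\qquad\Lambda_k:=1+\int|y|\di\pi_k.
\]
The $\Lambda_k$ are independent, $\|\Lambda_k\|_p\leq C$ by Jensen's inequality, and $\|b_k(\cdot,\mu)\|_{2,0}\leq C\Lambda_k$ for every probability measure $\mu$. We realize the noise with independent Brownian motions $Z^i$, through
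\[
\zeta_k^i:=N^{-\beta}\ve_k^i=\sqrt\kappa\,(Z_{t_{k+1}}^i-Z_{t_k}^i).
\]
Let $\Psi^i$ be the flow driven by $Z^i$. The processes $X_s^i:=\Psi_{0,s}^i(W_0^i)$ are independent copies of \eqref{eq:mkv}.

We call \emph{inputs} the $N+n$ independent elements $(W_0^i,Z^i)$, $i\leq N$, and $B_k$, $k<n$. A prime on a random quantity means that it is recomputed after one input has been replaced by an independent copy. All estimates are uniform in the choice of this input. We begin with the decomposition on which both theorems rest.

\begin{prop}[Linearization]\label{prop:lin}
Assume \ref{A:ind}--\ref{A:batch}, and let $\varphi\in(\mc C_q^2)^\ell$ have norm at most one. There are centered random vectors $\xi_1,\dots,\xi_{N+n}$, each a function of the corresponding input, and a function $\Upsilon$ of the inputs such that
\begin{gather}
\Big|\sqrt N\la\varphi,\mu_t^N-\rho_t\ra-\sum_j\xi_j\Big|\leq\Upsilon,\nonumber\\
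\|\xi_j\|_4\leq C\sqrt h,\qquad\|\Upsilon\|_2\leq C\sqrt h,\qquad\|\Upsilon-\Upsilon'\|_2\leq Ch,\label{eq:lin-bounds}\\
\Big|\Cov\Big(\sum_j\xi_j\Big)-\Gamma^\kappa(\varphi)\Big|\leq C\sqrt h+Ch\sum_{k<n}|m_k-m_\infty|.\label{eq:lin-cov}
\end{gather}
\end{prop}

\begin{proof}
The $\xi_j$ will be linear in $\varphi$, so by polarization we may take $\ell=1$. Let $f=f^{\kappa,\varphi}$.

\textit{First step - Decomposition.} By Lemma~\ref{lem:backward}, the functions $u_{k,x}:=\nabla f_{t_k}\cdot\nabla\sigma_x$ are bounded in $\mc C_q^1$. Set
\begin{gather*}
\hat W_k^i:=W_k^i+hb_k(W_k^i,\nu_k),\qquad F_k(w):=\E f_{t_{k+1}}(w+\zeta_k^1),\\
\chi_k^i(w):=f_{t_{k+1}}(w+\zeta_k^i)-F_k(w),\qquad
G_k(\mu):=\alpha\int\big(y-\la\sigma_x,\mu\ra\big)\la u_{k,x},\mu\ra\di(\pi_k-\pi).
\end{gather*}
Then $f_{t_{k+1}}(W_{k+1}^i)=F_k(\hat W_k^i)+\chi_k^i(\hat W_k^i)$. Expand the first term by \eqref{eq:one-step}, average over $i$, and subtract \eqref{eq:duhamel-step} integrated against $\rho_{t_k}$. This gives
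\begin{align*}
\la f_{t_{k+1}},e_{k+1}\ra-\la f_{t_k},e_k\ra={}&h\la K_{t_k}f_{t_k},e_k\ra+h\big\la\nabla f_{t_k}\cdot(b_k(\cdot,\nu_k)-v_{t_k}),\nu_k\big\ra\\
&+h\sum_i\chi_k^i(\hat W_k^i)+\mathrm{err}_k,
\end{align*}
with $|\mathrm{err}_k|\leq Ch^3\sum_i(|W_k^i|+\Lambda_k)^{q+2}$. By the definitions of $K$ and $b_k$,
\begin{align*}
\la K_{t_k}f_{t_k},e_k\ra&=\alpha\int\la\sigma_x,e_k\ra\la u_{k,x},\rho_{t_k}\ra\di\pi,\\
\big\la\nabla f_{t_k}\cdot(b_k(\cdot,\nu_k)-v_{t_k}),\nu_k\big\ra&=G_k(\nu_k)-\alpha\int\la\sigma_x,e_k\ra\la u_{k,x},\nu_k\ra\di\pi.
\end{align*}
The two integrals combine into a term that is quadratic in $e_k$. Define, for $i\leq N$ and $k<n$,
\[
\xi_i:=\sqrt h\Big(f_0(W_0^i)-\la f_0,\mu_0\ra+\sum_{k<n}\chi_k^i(X_{t_k}^i)\Big),\qquad\xi_{N+1+k}:=\sqrt h\,G_k(\rho_{t_k}).
\]
Summing over $k<n$, we obtain $\la\varphi,\mu_t^N-\rho_t\ra=\sqrt h\sum_j\xi_j+R_1+R_2+R_3+R_4$, where
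\begin{align*}
R_1&:=h\sum_k\big(G_k(\nu_k)-G_k(\rho_{t_k})\big),&R_2&:=h\sum_{k,i}\big(\chi_k^i(\hat W_k^i)-\chi_k^i(X_{t_k}^i)\big),\\
R_3&:=-\alpha h\sum_k\int\la\sigma_x,e_k\ra\la u_{k,x},e_k\ra\di\pi,&R_4&:=\sum_k\mathrm{err}_k+\la\varphi,\nu_n-\rho_t\ra-\la f_{t_n},e_n\ra.
\end{align*}

\textit{Second step - The remainders.} We claim that, for $a=1,2,3$,
\begin{equation}\label{eq:R}
\|R_a\|_2\leq Ch,\qquad\|R_a-R_a'\|_2\leq Ch^{3/2}.
\end{equation}
For $R_3$, this follows from Lemma~\ref{lem:coupling}(iii) and H\"older's inequality.

Consider $R_1$. If the pair $(\mu,\tilde\mu)$ is independent of $B_k$, then $G_k(\mu)-G_k(\tilde\mu)$ is centered given $(\mu,\tilde\mu)$, and
\[
\|G_k(\mu)-G_k(\tilde\mu)\|_2\leq C\sup_x\Big(\|\la u_{k,x},\mu-\tilde\mu\ra\|_2+\|\la\sigma_x,\mu-\tilde\mu\ra\|_4\|\la u_{k,x},\tilde\mu\ra\|_4\Big).
\]
By Lemma~\ref{lem:coupling}(iii), the terms of the sum in $R_1$ are martingale increments of norm at most $C\sqrt h$. Thus $\|R_1\|_2\leq Ch\sqrt{nh}\leq Ch$. In $R_1-R_1'$, the term carrying the resampled batch, if there is one, contributes at most $Ch^{3/2}$. The other terms are the martingale increments $G_k(\nu_k)-G_k(\nu_k')$, of norm at most $Ch$. They contribute at most $Ch^2\sqrt n\leq Ch^{3/2}$.

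Consider $R_2$. Since $\nabla\chi_k^i(w)=\nabla f_{t_{k+1}}(w+\zeta_k^i)-\E\nabla f_{t_{k+1}}(w+\zeta_k^i)$, we have
\[
\|\chi_k^i(w)-\chi_k^i(\tilde w)\|_2\leq C\sqrt h\,(1+|w|+|\tilde w|)^q|w-\tilde w|
\]
for deterministic $w,\tilde w$. The points at which $\chi_k^i$ is evaluated depend on the Brownian motions only up to time $t_k$. Hence the terms of $R_2$ are martingale increments for the lexicographic order on $(k,i)$. Each has norm at most $Ch$ by Lemma~\ref{lem:coupling}(i), so $\|R_2\|_2\leq Ch^2\sqrt{nN}\leq Ch$. In $R_2-R_2'$, the resampled neuron, if there is one, contributes at most $Ch^2\sqrt n$. The other terms are the martingale increments $\chi_k^i(\hat W_k^i)-\chi_k^i((\hat W_k^i)')$. Since $\hat W_k^i-(\hat W_k^i)'=W_{k+1}^i-(W_{k+1}^i)'$, they have norm at most $Ch^{3/2}$ by Lemma~\ref{lem:coupling}(ii). They contribute at most $Ch^{5/2}\sqrt{nN}\leq Ch^{3/2}$, which proves \eqref{eq:R}.

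For $R_4$ an upper bound is enough. Set
\[
S_i:=1+|W_0^i|+\sup_{s\leq t}|Z_s^i|,\qquad\mc M:=h\sum_iS_i^{q+2}+h\sum_{k<n}\Lambda_k^{q+2}.
\]
From \eqref{eq:sgd}, $|W_k^i|\leq S_i+Ch\sum_{l<n}\Lambda_l$. Lemma~\ref{lem:backward} gives $\|\varphi-f_{t_n}\|_{0,q}\leq Ch$ and $|\la\varphi,\rho_t\ra-\la f_{t_n},\rho_{t_n}\ra|\leq Ch$. Jensen's inequality then yields $|R_4|\leq Ch\mc M$. As $2q+4\leq p$, we have $\|\mc M\|_2\leq C$ and $\|\mc M-\mc M'\|_2\leq Ch$. Therefore
\[
\Upsilon:=\sqrt N\big(|R_1|+|R_2|+|R_3|+Ch\mc M\big)
\]
has the required properties.

\textit{Third step - The linear part.} We have $\|G_k(\rho_{t_k})\|_4\leq C$ and $\|\chi_k^i(X_{t_k}^i)\|_4\leq C\sqrt h$. Burkholder's inequality gives $\|\xi_j\|_4\leq C\sqrt h$. By Taylor's formula, $\|\chi_k^1(X_{t_k}^1)-\nabla f_{t_{k+1}}(X_{t_k}^1)\cdot\zeta_k^1\|_2\leq Ch$. Orthogonality then gives
\[
\Var\Big(\sum_j\xi_j\Big)=\Var_{\mu_0}(f_0)+h\sum_{k<n}\Big(\kappa\la|\nabla f_{t_{k+1}}|^2,\rho_{t_k}\ra+\alpha^2m_k\Var_\pi(Q_{t_k}[f_{t_k}])\Big)+O(\sqrt h).
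\]
Finally, $\|f_r-f_s\|_{1,q}\leq C|r-s|^{1/2}$ by Lemma~\ref{lem:backward}, and $|\la g,\rho_r-\rho_s\ra|\leq C|r-s|^{1/2}\|g\|_{1,2q}$ by \eqref{eq:flow}. Once $m_k$ is replaced by $m_\infty$, the sums are thus within $C\sqrt h$ of the integrals in \eqref{eq:Gamma}. This proves \eqref{eq:lin-cov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\textit{First step - The limits.} By Lemma~\ref{lem:viscosity}, $\Gamma^{\kappa_N}(g)\to\Gamma(g)$ for $g\in(\mc C_q^2)^\ell$. Proposition~\ref{prop:lin} and Lyapunov's central limit theorem give
\begin{equation}\label{eq:linear-clt}
\sqrt N\la g,\mu_t^N-\rho_t\ra\law\mc N(0,\Gamma(g)),\qquad g\in(\mc C_q^2)^\ell.
\end{equation}
Set $\mc E:=\|\mu_t^N-\rho_t\|_{\msr H}$. By \eqref{eq:dirac} and \eqref{eq:flow}, $\|\rho_t-\rho_{t_n}\|_{\msr H}\leq C\sqrt h$. Applying Lemma~\ref{lem:coupling}(iii) to $w\mapsto\delta_w$, we obtain
\begin{equation}\label{eq:E}
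\|\mc E\|_4\leq C\sqrt h,\qquad\|\mc E-\mc E'\|_4\leq Ch.
\end{equation}
If $\beta=1/2$ or $\beta=\infty$, then $\rho_t=\bar\mu_t$. For every $\beta>1/2$, Lemma~\ref{lem:viscosity} gives
\begin{equation}\label{eq:centering}
\|\rho_t-\bar\mu_t\|_{\msr H}\leq C\kappa_N,\qquad\la\varphi,\rho_t-\bar\mu_t\ra=\kappa_N\big(\mathfrak b(\varphi)+o(1)\big).
\end{equation}
For $\beta>1/2$, differentiability at $\bar\mu_t$ therefore yields
\[
\Phi(\mu_t^N)-\Phi(\bar\mu_t)=\la\varphi,\mu_t^N-\rho_t\ra+\kappa_N\mathfrak b(\varphi)+o_\P(N^{-1/2}+\kappa_N).
\]
For $\beta=1/2$, the same expansion holds with both occurrences of $\kappa_N$ deleted. Since $\sqrt N\kappa_N=N^{3/2-2\beta}$, assertion~(i) follows from \eqref{eq:linear-clt}.

\textit{Second step - The rate.} Let $D\Phi$ be Lipschitz on the ball of center $\bar\mu_t$ and radius $2r_0$, and take $N$ so large that $\|\rho_t-\bar\mu_t\|_{\msr H}<r_0$. The functions $\varphi_N:=D\Phi(\rho_t)$ are bounded in $(\mc C_q^2)^\ell$. If $\beta=1/2$, then $\Sigma_N=\Sigma$. If $\beta>1/2$, then $\|\varphi_N-\varphi\|_{2,q}\leq C\kappa_N$. The forms $\Gamma^\kappa$ are uniformly bounded on $\mc C_q^2$, so Lemma~\ref{lem:viscosity} gives
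\begin{equation}\label{eq:SigmaN}
|\Sigma_N-\Sigma|\leq C\sqrt{\kappa_N}.
\end{equation}

Apply Proposition~\ref{prop:lin} to $\varphi_N$, and set
\[
L:=\sum_j\xi_j,\qquad Y:=\sqrt N\big(\Phi(\mu_t^N)-\Phi(\rho_t)\big),\qquad O:=\{\mc E<r_0\}.
\]
Taylor's formula gives $|Y-L|\mathbf 1_O\leq\tilde\Upsilon:=\Upsilon+C\sqrt N\mc E^2$. By \eqref{eq:lin-bounds} and \eqref{eq:E},
\[
\P(O^c)\leq Ch,\qquad\|\tilde\Upsilon\|_2\leq C\sqrt h,\qquad\|\tilde\Upsilon-\tilde\Upsilon'\|_2\leq Ch.
\]
By \eqref{eq:lin-cov} and \ref{A:rate}, $|\Cov(L)-\Sigma_N|\leq C\sqrt h$, so that $\Cov(L)\geq cI$ for large $N$. The variable $\tilde\Upsilon'$ is independent of the input that was removed. Theorem~\ref{thm:SZ} and the Cauchy-Schwarz inequality give
\[
\mathsf d\big(Y,\mc N(0,\Cov(L))\big)\leq C\big((N+n)h^{3/2}+\sqrt h\big)\leq C\sqrt h.
\]
By Pinsker's inequality, the total variation distance between two centered Gaussian laws with covariances near $\Sigma$ is at most $C$ times the distance between these covariances. We may thus replace $\Cov(L)$ by $\Sigma_N$, which proves (ii).
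\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:rates}]
The case $\beta=1/2$ is Theorem~\ref{thm:smooth}(ii). Let $\beta>3/4$. By \eqref{eq:centering},
\[
a_N:=\sqrt N\big(\Phi(\rho_t)-\Phi(\bar\mu_t)\big)=\sqrt N\kappa_N\big(\mathfrak b(\varphi)+o(1)\big)\longrightarrow0.
\]
Since $\mathsf d$ is invariant under translations, Theorem~\ref{thm:smooth}(ii) and \eqref{eq:SigmaN} give
\[
\big|\mathsf d_N(\Phi)-\mathsf d\big(\mc N(a_N,\Sigma),\mc N(0,\Sigma)\big)\big|\leq C\big(N^{-1/2}+\sqrt{\kappa_N}\big).
\]
The distance between the two Gaussian laws lies between $c|a_N|$ and $C|a_N|$, the lower bound being given by half-spaces. If $\beta\geq1$, all these terms are $O(N^{-1/2})$. If $\beta<1$, then $N\kappa_N\to\infty$ and the right-hand side is $o(\sqrt N\kappa_N)$. The stated rates follow.

For the last claim, let $U:=\la\varphi,\eta_t^N\ra$. Up to a constant factor, which does not affect $\mathsf d$, the fluctuation of $e^\Phi$ is $V:=\sqrt N(e^{U/\sqrt N}-1)$. Both $U$ and $V$ are compared with $\gamma:=\mc N(0,\Gamma(\varphi))$. We have $\{U\leq1\}=\{V\leq z_N\}$, where $z_N:=\sqrt N(e^{1/\sqrt N}-1)\geq1+1/(2\sqrt N)$. Hence $\mathsf d_N(\Phi)+\mathsf d_N(e^\Phi)\geq\gamma((1,z_N])\geq cN^{-1/2}$.
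\end{proof}

We next prove contiguity. The idea is to pull each trained parameter back along the mean field flow. This gives a map of $(\R^d)^N$ close to the identity, whose likelihood ratio is comparable to a product of $N$ weakly dependent factors.

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Let $\Theta^i:=\Psi_{0,t}^i$ if $\beta<1$. If $\beta\geq1$, let every $\Theta^i$ be the flow from time $0$ to time $t$ with zero viscosity. In both cases, $(\Theta^i(W_0^i))_i$ has law $\lambda_N^{\otimes N}$ and is independent of the batches. The event
\[
\mc G:=\Big\{h\sum_{k<n}\Lambda_k^2\leq1+t\sup_k\E\Lambda_k^2\Big\}
\]
depends only on the batches, and $\P(\mc G)\to1$ by Chebyshev's inequality. On $\mc G$ we have $h\Lambda_k\leq C\sqrt h$ and $h\sum_{k<n}\Lambda_k\leq C$. We take $N$ large, and write $\P^*,\E^*$ for probability and expectation given $\mc G$. This conditioning does not change the law of the initial parameters and Brownian motions.

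\textit{First step - Training as a change of variables.} Fix the Brownian paths and fix batches in $\mc G$. We regard $W_k^i$ as a function of the initial configuration $\mathbf w=(w^1,\dots,w^N)$. All bounds in this step are uniform in $\mathbf w$.

The Jacobian matrix of step $k$ of \eqref{eq:sgd} is $I+h\mathbf A_k-h\mathbf C_k$. Here $\mathbf A_k$ is block diagonal with blocks $\nabla b_k(W_k^i,\nu_k)$, and $\mathbf C_k$ has blocks
\[
\mathbf C_k^{ij}=\alpha h\int\nabla\sigma_x(W_k^i)\otimes\nabla\sigma_x(W_k^j)\di\pi_k.
\]
The matrix $\mathbf C_k$ is positive semidefinite, its blocks are $O(h)$, and its trace is at most $C$. In particular $h|\mathbf A_k|+h|\mathbf C_k|\leq1/2$, so each step is an orientation preserving diffeomorphism. For $\vartheta\in[0,1]$,
\begin{equation}\label{eq:logdet}
\big|\partial_\vartheta\log\det(I+h\mathbf A_k-\vartheta h\mathbf C_k)\big|\leq2h\operatorname{tr}\mathbf C_k\leq Ch.
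\end{equation}

Let $J_k^{ij}:=\partial W_k^i/\partial w^j$, and let $D_k^i$ be the products of diagonal blocks defined in \eqref{eq:D}. On $\mc G$, the matrices $D_k^i$ and their inverses are bounded by $C$. The quantity $a_k:=\max_{i,j}|J_k^{ij}-\delta_{ij}D_k^i|$ satisfies $a_0=0$ and
\[
a_{k+1}\leq(1+Ch\Lambda_k)a_k+Ch^2(Na_k+1).
\]
Hence $a_n\leq Ch$. It follows that $J_n^{ii}$ and its inverse are bounded, and that $|\log\det J_n^{ii}-\log\det D_n^i|\leq Ch$. Define the diffeomorphism $T=(T^1,\dots,T^N)$ by
\[
T^i(\mathbf w):=(\Theta^i)^{-1}\big(W_n^i(\mathbf w)\big).
\]
Sum the last estimate over $i$, and sum \eqref{eq:logdet} over $k$. Writing $\partial_i$ for the derivative in $w^i$, we get
\begin{equation}\label{eq:det}
\prod_{i=1}^N\det\partial_iT^i\leq C\det DT,
\end{equation}
because the Jacobians of the maps $(\Theta^i)^{-1}$ give the same factor on both sides.

Let $\tau_i$ be the map $w^i\mapsto T^i(\mathbf w)$, the other coordinates being frozen. Its derivative and the inverse of its derivative are bounded by a constant $M$. By Hadamard's global inverse theorem, $\tau_i$ belongs to the class $\mc T_M$ of Lemma~\ref{lem:hellinger}.

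Now change one coordinate $w^j$, $j\neq i$, in an arbitrary way. By Lemma~\ref{lem:coupling}(ii), $W_k^i$ changes by at most $Ch$, and $\nabla b_k(W_k^i,\nu_k)$ by at most $Ch\Lambda_k$. Thus $D_n^i$ changes by at most $Ch$, and so does $J_n^{ii}=D_n^i+O(h)$. The new map $\tilde\tau_i$ therefore satisfies
\begin{equation}\label{eq:tau-stable}
\sup_{\R^d}\big(|\tau_i-\tilde\tau_i|+|\nabla\tau_i-\nabla\tilde\tau_i|\big)\leq Ch.
\end{equation}

\textit{Second step - The likelihood ratio.} From now on, the frozen coordinates of $\tau_i$ are the variables $W_0^j$, $j\neq i$. If the $i$-th neuron starts from $w$, then on $\mc G$
\[
|\tau_i(w)-w|+|\nabla\tau_i(w)-I|\leq C\big(|W_n^i-\Theta^i(w)|+|D_n^i-\nabla\Theta^i(w)|+h\big).
\]
The right-hand side has $L^4$ norm at most $C\sqrt h$, uniformly in $w$. This follows from Lemma~\ref{lem:coupling}(i) and \eqref{eq:flow}, together with \eqref{eq:flow-viscosity} and $\kappa_N\leq h$ when $\beta\geq1$. Hence Lemma~\ref{lem:hellinger}(ii) applies to $\tau_i$ under $\P^*$. By symmetry, the law of $\tau_i$ does not depend on $i$.

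With $\psi^\tau:=(\psi\circ\tau)\sqrt{\det\nabla\tau}$, set
\[
r_i:=\frac{\psi^{\tau_i}(W_0^i)}{\psi(W_0^i)}.
\]
Let $\E_i$ denote integration in $W_0^i$ alone. The map $\tau_i$ does not depend on $W_0^i$, and both $\psi^{\tau_i}$ and $\psi$ have norm one in $L^2(\R^d)$. Thus
\[
\E_i(r_i-1)^2\leq\|\psi^{\tau_i}-\psi\|_{L^2}^2,\qquad1-\E_ir_i=\tfrac12\|\psi^{\tau_i}-\psi\|_{L^2}^2.
\]
Lemma~\ref{lem:hellinger}(ii) and a union bound give
\begin{equation}\label{eq:r}
\E^*\sum_i(r_i-1)^2+\E^*\sum_i|1-\E_ir_i|\leq C,\qquad\P^*\Big(\min_ir_i<\tfrac12\Big)\longrightarrow0.
\end{equation}

It remains to control the sum of the centered variables $(I-\E_i)r_i$. The operators $I-\E_i$ are commuting orthogonal projections of $L^2(\P^*)$. Hence, for $i\neq j$,
\[
\E^*\big[(I-\E_i)r_i\cdot(I-\E_j)r_j\big]=\E^*\big[(I-\E_j)r_i\cdot(I-\E_i)r_j\big].
\]
Let $\tilde\tau_i$ be obtained by resampling $W_0^j$. Jensen's inequality, \eqref{eq:tau-stable} and Lemma~\ref{lem:hellinger}(i) give
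\[
\E^*\big((I-\E_j)r_i\big)^2\leq\E^*\|\psi^{\tau_i}-\psi^{\tilde\tau_i}\|_{L^2}^2\leq Ch^2.
\]
The off-diagonal terms are therefore $O(h^2)$, and with \eqref{eq:r} we get $\E^*\big(\sum_i(I-\E_i)r_i\big)^2\leq C$. Using \eqref{eq:r} again, $\E^*|\sum_i(r_i-1)|\leq C$. Since $\log r\geq(r-1)-(r-1)^2$ for $r\geq1/2$, Markov's inequality yields
\begin{equation}\label{eq:product}
\P^*\Big(\prod_ir_i<e^{-u}\Big)\leq\frac Cu+o(1),\qquad u>0.
\end{equation}

\textit{Third step - Contiguity.} Let $A\subset(\R^d)^N$ be Borel, and let $\tilde A:=\{\mathbf w:(\Theta^i(w^i))_i\in A\}$. Then $\mathbf W^N\in A$ if and only if $T$ maps the initial configuration into $\tilde A$. Where $\prod_ir_i\geq e^{-u}$, inequality \eqref{eq:det} gives
\[
\prod_i\psi(w^i)^2\leq e^{2u}\prod_i\psi(T^i(\mathbf w))^2\det\partial_iT^i(\mathbf w)\leq Ce^{2u}\det DT(\mathbf w)\prod_i\psi(T^i(\mathbf w))^2.
\]
The integral of the right-hand side over $T^{-1}(\tilde A)$ is $Ce^{2u}\mu_0^{\otimes N}(\tilde A)$, and $\E^*\mu_0^{\otimes N}(\tilde A)=\lambda_N^{\otimes N}(A)$. With \eqref{eq:product} and $\P(\mc G)\to1$, we obtain
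\begin{equation}\label{eq:contiguity}
\P(\mathbf W^N\in A)\leq Ce^{2u}\lambda_N^{\otimes N}(A)+\frac Cu+o(1),
\end{equation}
where the term $o(1)$ depends neither on $A$ nor on $u$. This proves (i).

\textit{Fourth step - Rough test functions.} Write $\mathbb G_N(g):=\sqrt N\la g,\mu_t^N-\lambda_N\ra$. For $g\in(\mc C_b^2)^\ell$, this converges in law to $\mc N(0,\Gamma(g))$, by \eqref{eq:linear-clt} and, when $\beta\geq1$, Lemma~\ref{lem:viscosity}. Combine \eqref{eq:contiguity} with Chebyshev's inequality under $\lambda_N^{\otimes N}$. For each $\epsilon>0$, we find $C_\epsilon$ and $N_\epsilon$ such that
\begin{equation}\label{eq:L2}
\P\big(|\mathbb G_N(g)|>C_\epsilon\|g\|_{L^2(\lambda_N)}\big)\leq\epsilon
\end{equation}
for all $N\geq N_\epsilon$ and all Borel functions $g$ that are square integrable under $\lambda_N$.

We also have $\lambda_N\to\bar\mu_t$ in total variation. Only the case $1/2<\beta<1$ needs an argument. Let $\tau:=(\Psi_{0,t}^0)^{-1}\circ\Psi_{0,t}^\kappa$, where the superscripts denote viscosities. By \eqref{eq:flow-viscosity} and Lemma~\ref{lem:hellinger}(i), $\E\|\psi^\tau-\psi\|_{L^2}\leq C\sqrt\kappa$. Now $(\psi^\tau)^2$ is the density of the image of $\mu_0$ under $\tau^{-1}$. Pushing both measures forward by $\Psi_{0,t}^\kappa$ and averaging, we get $\|\bar\mu_t^0-\bar\mu_t^\kappa\|_{\mathrm{TV}}\leq C\sqrt\kappa$.

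Take $\epsilon=1/2$ and $g\in\mc C_b^2$ in \eqref{eq:L2}, and let $N\to\infty$. The median of $|\mc N(0,\Gamma(g))|$ is then at most $C_{1/2}\|g\|_{L^2(\bar\mu_t)}$. Hence $\Gamma(g)\leq C\|g\|_{L^2(\bar\mu_t)}^2$, and (ii) follows by density.

Let $\varphi$ be as in (iii). Uniform integrability and convergence in total variation show that $\varphi\in L^2(\bar\mu_t)$, and that $\|\varphi-g\|_{L^2(\lambda_N)}\to\|\varphi-g\|_{L^2(\bar\mu_t)}$ for bounded $g$. Choose $g_j\in(\mc C_b^2)^\ell$ converging to $\varphi$ in $L^2(\bar\mu_t)$. By \eqref{eq:L2}, for every $\delta>0$,
\[
\lim_{j\to\infty}\limsup_{N\to\infty}\P\big(|\mathbb G_N(\varphi)-\mathbb G_N(g_j)|>\delta\big)=0.
\]
Since $\Gamma(g_j)\to\Gamma(\varphi)$, it follows that $\mathbb G_N(\varphi)$ converges in law to $\mc N(0,\Gamma(\varphi))$, see the book by P.Billingsley~\cite[Theorem~3.2]{Bil}. Finally, apply (i) to the set where the remainder in the expansion of $\Phi_N$ exceeds $\delta N^{-1/2}$. This shows that $\sqrt N(\Phi_N(\mathbf W^N)-c_N)-\mathbb G_N(\varphi)\to0$ in probability, and proves (iii).
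\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:donsker}]
Here $\lambda_N=\bar\mu_t$, and the finite dimensional distributions converge by Theorem~\ref{thm:rough}(iii). Since $\mc F$ is Donsker, it is totally bounded for $\varrho$, and the empirical process of an independent sample is asymptotically $\varrho$-equicontinuous, see the book by A.van der Vaart \& J.Wellner~\cite[Section~2.1.2]{vdVW}. Thus, for each $\epsilon>0$, the set
\[
\Big\{\mathbf w:\sup_{\varrho(f,g)<\delta}\Big|\frac1{\sqrt N}\sum_i\big((f-g)(w^i)-\la f-g,\bar\mu_t\ra\big)\Big|>\epsilon\Big\}
\]
has outer $\bar\mu_t^{\otimes N}$-measure tending to zero as $N\to\infty$ and then $\delta\to0$. Apply \eqref{eq:contiguity} to a Borel superset with the same measure, and let $u\to\infty$ last. This shows that $\eta_t^N$ is asymptotically $\varrho$-equicontinuous. Its convergence to a tight limit with paths in $\mathbb D_0$ follows from~\cite[Theorems~1.5.4 and~1.5.7, Addendum~1.5.8]{vdVW}. The last assertion is the functional Delta method~\cite[Theorem~20.8]{vdV}.
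\end{proof}

\begin{rmk}\label{rmk:fisher}
A bounded initial density is not enough for Theorem~\ref{thm:rough}. Take $d=1$, $\alpha=1$, $\beta=\infty$ and $|B_k|=1$. Let the labels be $\pm1$ with equal probability, and let $\sigma_x\in\mc C_b^\infty$ be a fixed function equal to $w$ on $[-4,4]$. Let $\mu_0$ have density proportional to $(1-w^2)^a$ on $[-1,1]$, with $a\geq0$. Assumption~\ref{A:fisher} holds exactly when $a>1$.

The mean parameter satisfies $\bar w_{k+1}=(1-h)\bar w_k+hy_k\in[-1,1]$, and $W_k^i=W_0^i+s_k$ with $s_k:=\bar w_k-\bar w_0$. We have $\bar\mu_t=\mu_0$, and $\sqrt Ns_n$ has a nondegenerate Gaussian limit. The extreme initial parameters are within $O_\P(N^{-1/(1+a)})$ of $\pm1$. If $a<1$, some trained parameter therefore lies outside $[-1,1]$ with probability tending to one, and contiguity fails. For $a=0$, take $\varphi=\mathbf 1_{\{|w|>1\}}$. Then $\la\varphi,\eta_t^N\ra$ is nonnegative, and it is at least $1/2-o_\P(1)$ on the event $\{\sqrt N|s_n|\geq1\}$. It has no centered Gaussian limit, so the conclusion of (iii) fails as well.\hfill$\diamond$
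\end{rmk}

\appendix

\section{Auxiliary analytic and probabilistic results}\label{app}

The lemmas below use the notation of Section~\ref{sec:proofs} but none of its results. Assumptions \ref{A:ind}--\ref{A:batch} are in force.

\subsection{The backward equation}

In this subsection $\kappa\in[0,1]$ is arbitrary and $\rho_s=\bar\mu_s^\kappa$.

\begin{lemma}\label{lem:backward}
Let $\|\varphi\|_{2,q}\leq1$. Among the functions that are bounded in $\mc C_q^2$, and jointly continuous together with their first two space derivatives, there is a unique solution of
\begin{equation}\label{eq:mild}
f_s=P_{s,t}\varphi-\int_s^tP_{s,u}K_uf_u\di u,\qquad0\leq s\leq t.
\end{equation}
For $s\leq r\leq t$, it satisfies
\begin{gather}
\|f_s\|_{2,q}\leq C,\qquad\|f_r-f_s\|_{1,q}\leq C\sqrt{r-s},\qquad\|f_r-f_s\|_{0,q}\leq C(r-s),\label{eq:f-reg}\\
\|P_{s,r}f_r-f_s-(r-s)K_sf_s\|_{0,0}\leq C(r-s)^2.\label{eq:duhamel-step}
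\end{gather}
If $r=s+h$ and $F(w):=\E f_r(w+\sqrt\kappa Z_h)$, then for all $w,a\in\R^d$,
\begin{equation}\label{eq:one-step}
\big|F(w+ha)-f_s(w)-hK_sf_s(w)-h\nabla f_s(w)\cdot(a-v_s(w))\big|\leq Ch^2(1+|w|+|a|)^{q+2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\|K_ug\|_{2,0}\leq C\|g\|_{1,q}$. Picard iteration for the Volterra equation \eqref{eq:mild} gives existence, uniqueness and the first bound in \eqref{eq:f-reg}. The Markov property gives
\begin{equation}\label{eq:mild2}
f_s=P_{s,r}f_r-\int_s^rP_{s,u}K_uf_u\di u.
\end{equation}
By It\^o's formula, $\|P_{s,r}g-g\|_{0,q}\leq C(r-s)\|g\|_{2,q}$, and the same holds with $q$ replaced by $0$. This proves the third bound in \eqref{eq:f-reg}. Differentiating \eqref{eq:mild2} and using \eqref{eq:flow}, we find
\begin{equation}\label{eq:grad}
\big|\nabla f_s(w)-\E[(\nabla f_r)(\Psi_{s,r}(w))]\big|\leq C(r-s)(1+|w|)^q,
\end{equation}
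which implies the second one.

Let $H$ be a vector field in $\mc C_b^2$, let $u\in[s,r]$, and let $Y$ be a random vector with $|Y-w|\leq|Z_r-Z_s|+C(r-s)$. We claim that
\begin{equation}\label{eq:helper}
\Big|\E\big[\nabla f_r(Y)\cdot\big(H(\Psi_{s,u}(w))-H(w)\big)\big]\Big|\leq C(r-s)(1+|w|)^q\|H\|_{2,0}.
\end{equation}
With $\nabla f_r(w)$ in place of $\nabla f_r(Y)$, this is the above bound on $P_{s,u}H-H$. The remaining term is a product of two factors whose $L^2$ norms are at most $C\sqrt{r-s}(1+|w|)^q$ and $C\sqrt{r-s}\|H\|_{1,0}$. This proves the claim.

Take $H=\nabla\sigma_x$, $u=r$ and $Y=\Psi_{s,r}(w)$ in \eqref{eq:helper}, use \eqref{eq:grad}, and integrate against $\rho_s$. We obtain
\[
\big|\la\nabla f_r\cdot\nabla\sigma_x,\rho_r\ra-\la\nabla f_s\cdot\nabla\sigma_x,\rho_s\ra\big|\leq C(r-s).
\]
Hence $\|K_rf_r-K_sf_s\|_{0,0}\leq C(r-s)$, and then $\|P_{s,u}K_uf_u-K_sf_s\|_{0,0}\leq C(u-s)$. Inserting this in \eqref{eq:mild2} gives \eqref{eq:duhamel-step}.

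Finally, let $r=s+h$, $\hat w:=w+hv_s(w)$ and $\hat Y:=\hat w+\sqrt\kappa(Z_r-Z_s)$. Then
\[
\Psi_{s,r}(w)-\hat Y=\int_s^r\big(v_s(\Psi_{s,u}(w))-v_s(w)\big)\di u+O(h^2).
\]
Integrate $\nabla f_r$ along the segment from $\hat Y$ to $\Psi_{s,r}(w)$, and apply \eqref{eq:helper} with $H=v_s$. This gives $|P_{s,r}f_r(w)-F(\hat w)|\leq Ch^2(1+|w|)^q$. Since $|\Psi_{s,r}(w)-\hat Y|\leq Ch$, estimate \eqref{eq:grad} gives $|\nabla F(\hat w)-\nabla f_s(w)|\leq Ch(1+|w|)^q$. As $\|F\|_{2,q}\leq C$, Taylor's formula for $F$ at $\hat w$ and \eqref{eq:duhamel-step} yield \eqref{eq:one-step}.
\end{proof}

In the next lemma, superscripts denote viscosities, and all flows are driven by the same $Z$.

\begin{lemma}[Small viscosity]\label{lem:viscosity}
For $s\leq r\leq t$,
\begin{equation}\label{eq:flow-viscosity}
\sup_{\R^d}\big(|\Psi_{s,r}^\kappa-\Psi_{s,r}^0|+|\nabla\Psi_{s,r}^\kappa-\nabla\Psi_{s,r}^0|\big)\leq C\sqrt\kappa\Big(1+\sup_{u\leq t}|Z_u|\Big).
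\end{equation}
If $\|\varphi\|_{2,q}\leq1$, then
\[
|\Gamma^\kappa(\varphi)-\Gamma^0(\varphi)|\leq C\sqrt\kappa,\qquad|\la\varphi,\bar\mu_t^\kappa-\bar\mu_t^0\ra|\leq C\kappa,\qquad\lim_{\kappa\to0}\kappa^{-1}\la\varphi,\bar\mu_t^\kappa-\bar\mu_t^0\ra=\mathfrak b(\varphi).
\]
\end{lemma}

\begin{proof}
Gronwall's lemma in \eqref{eq:mkv} gives $\E|X_s^\kappa-X_s^0|\leq C\sqrt\kappa$, and hence $\|v_s^\kappa-v_s^0\|_{2,0}\leq C\sqrt\kappa$. Applied to the flows and then to their derivatives, it gives \eqref{eq:flow-viscosity}.

Set $\bar e_s:=\bar\mu_s^\kappa-\bar\mu_s^0$. By \eqref{eq:flow-viscosity}, $|\la g,\bar e_s\ra|\leq C\sqrt\kappa\|g\|_{1,q}$, and the operators $P_{s,r}^\kappa-P_{s,r}^0$ and $K_s^\kappa-K_s^0$ have norm at most $C\sqrt\kappa$ from $\mc C_q^2$ to $\mc C_q^1$. Gronwall's lemma in \eqref{eq:mild} gives $\|f_s^{\kappa,\varphi}-f_s^{0,\varphi}\|_{1,q}\leq C\sqrt\kappa$. The bound on $\Gamma^\kappa-\Gamma^0$ follows term by term.

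The function $f:=f^{0,\varphi}$ is a classical solution of \eqref{eq:backward} with zero viscosity, because $\partial_sP_{s,r}^0g=-v_s^0\cdot\nabla P_{s,r}^0g$. Apply It\^o's formula to $f_s(X_s^\kappa)-f_s(X_s^0)$. Since $v_s^\kappa-v_s^0=-\alpha\int\la\sigma_x,\bar e_s\ra\nabla\sigma_x\di\pi$, we obtain
\[
\la\varphi,\bar e_t\ra=\frac\kappa2\int_0^t\la\Delta f_s,\bar\mu_s^\kappa\ra\di s-\alpha\int_0^t\!\int\la\sigma_x,\bar e_s\ra\la\nabla f_s\cdot\nabla\sigma_x,\bar e_s\ra\di\pi\di s.
\]
Both terms are bounded by $C\kappa$. The same argument, with terminal time $s$ and terminal datum $\sigma_x$, shows that $|\la\sigma_x,\bar e_s\ra|\leq C\kappa$ uniformly in $x$ and $s\leq t$. The second term is therefore $O(\kappa^{3/2})$. The first one, divided by $\kappa$, tends to $\mathfrak b(\varphi)$ by \eqref{eq:flow-viscosity} and dominated convergence.
\end{proof}

\subsection{Coupling and resampling}

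Here $\kappa=\kappa_N$. Define matrices $D_k^i$ by
\begin{equation}\label{eq:D}
D_0^i:=I,\qquad D_{k+1}^i:=\big(I+h\nabla b_k(W_k^i,\nu_k)\big)D_k^i,
\end{equation}
where the gradient acts on the first argument only.

\begin{lemma}\label{lem:coupling}
The following estimates hold for $k\leq n$.
\begin{enumerate}[label=(\roman*)]
\item We have $\|W_k^i-X_{t_k}^i\|_p+\|D_k^i-\nabla\Psi_{0,t_k}^i(W_0^i)\|_p\leq C\sqrt h$. This remains true, uniformly in $w$, if one initial parameter is replaced by a deterministic point $w$.
\item If the input of neuron $j$ is changed arbitrarily, then $\la\sigma_x,\nu_k\ra$ and $W_k^i$, $i\neq j$, change by at most $Ch\prod_{l<n}(1+Ch\Lambda_l)$. If any one input is resampled, then $\|W_k^i-(W_k^i)'\|_p\leq Ch$ for every neuron $i$ whose own input is unchanged.
\item Let $g$ map $\R^d$ into a separable Hilbert space, with $|g(0)|\leq1$ and $|g(w)-g(\tilde w)|\leq(1+|w|+|\tilde w|)^q|w-\tilde w|$. Then $\|\la g,e_k\ra\|_4\leq C\sqrt h$ and $\|\la g,\nu_k-\nu_k'\ra\|_4\leq Ch$.
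\end{enumerate}
\end{lemma}

\begin{proof}
By \ref{A:sigma}, for $a=0,1$ and probability measures $\mu,\tilde\mu$,
\begin{equation}\label{eq:b-lip}
|\nabla^ab_l(w,\mu)-\nabla^ab_l(\tilde w,\tilde\mu)|\leq C\Lambda_l|w-\tilde w|+C\int|\la\sigma_x,\mu-\tilde\mu\ra|\di\pi_l.
\end{equation}

(i) Let $z_k:=\max_i\|W_k^i-X_{t_k}^i\|_p$. The processes $X^i$ are independent, and at least $N-1$ of them have marginals $\rho_s$. As $\sigma_x$ is bounded and Lipschitz, $\sup_x\|\la\sigma_x,e_l\ra\|_p\leq C(z_l+\sqrt h)$. Write
\begin{align*}
W_k^i-X_{t_k}^i={}&h\sum_{l<k}\big(b_l(W_l^i,\nu_l)-b_l(X_{t_l}^i,\rho_{t_l})\big)+h\sum_{l<k}\big(b_l(X_{t_l}^i,\rho_{t_l})-v_{t_l}(X_{t_l}^i)\big)\\
&+\sum_{l<k}\int_{t_l}^{t_{l+1}}\big(v_{t_l}(X_{t_l}^i)-v_s(X_s^i)\big)\di s.
\end{align*}
The batch $B_l$ is independent of $(W_l^i,X_{t_l}^i)_i$. By \eqref{eq:b-lip}, the first term has $L^p$ norm at most $Ch\sum_{l<k}(z_l+\sqrt h)$. The second is a martingale with increments bounded by $Ch\Lambda_l$, so its norm is at most $C\sqrt h$ by Burkholder's inequality. The third has norm at most $C\sqrt h$ by \eqref{eq:flow}. Gronwall's lemma gives $z_k\leq C\sqrt h$.

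The matrices $\bar D_s:=\nabla\Psi_{0,s}^i(W_0^i)$ are bounded and solve $\partial_s\bar D_s=\nabla v_s(X_s^i)\bar D_s$. With $A_l:=\nabla b_l(W_l^i,\nu_l)$ and $\bar A_l:=\nabla b_l(X_{t_l}^i,\rho_{t_l})$, we have
\begin{align*}
D_k^i-\bar D_{t_k}={}&h\sum_{l<k}A_l(D_l^i-\bar D_{t_l})+h\sum_{l<k}(A_l-\bar A_l)\bar D_{t_l}+h\sum_{l<k}\big(\bar A_l-\nabla v_{t_l}(X_{t_l}^i)\big)\bar D_{t_l}\\
&+\sum_{l<k}\int_{t_l}^{t_{l+1}}\big(\nabla v_{t_l}(X_{t_l}^i)\bar D_{t_l}-\nabla v_s(X_s^i)\bar D_s\big)\di s.
\end{align*}
The last three terms have norm at most $C\sqrt h$, by the three arguments just used. In the first one, $|A_l|\leq C\Lambda_l$, and $\Lambda_l$ is independent of $D_l^i-\bar D_{t_l}$. Gronwall's lemma concludes.

(ii) Let $a_k$ be the largest change of $W_k^i$ over $i\neq j$. Since $\sigma_x$ is bounded, $\la\sigma_x,\nu_k\ra$ changes by at most $C(a_k+h)$. By \eqref{eq:b-lip},
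\[
a_{k+1}+h\leq(1+Ch\Lambda_k)(a_k+h),\qquad a_0=0,
\]
which proves the first claim. By convexity, $\E(1+Ch\Lambda_l)^p\leq1+h\E(1+C\Lambda_l)^p$. The product of these independent factors is thus bounded in $L^p$, and the second claim follows when a neuron is resampled. If $B_j$ is resampled, take the maximum over all neurons. Then $a_k=0$ for $k\leq j$, we have $a_{j+1}\leq Ch(\Lambda_j+\Lambda_j')$, and the same recursion holds for $k>j$. Its factors are independent of $(\Lambda_j,\Lambda_j')$, so again $\|a_k\|_p\leq Ch$.

(iii) The variables $X_{t_k}^i$ and $W_k^i$ are bounded in $L^p$. Since $p=4(q+1)$, H\"older's inequality gives $\|g(U)-g(V)\|_4\leq C\|U-V\|_p$ whenever $U$ and $V$ are bounded in $L^p$. The variables $g(X_{t_k}^i)$ are independent and bounded in $L^4$. Expanding the fourth power shows that their centered average has $L^4$ norm at most $C\sqrt h$. Together with (i), this gives the first bound. For the second, each neuron whose input is unchanged contributes at most $Ch^2$ by (ii), and the resampled neuron, if there is one, contributes at most $Ch$.
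\end{proof}

\subsection{Hellinger estimates for random diffeomorphisms}

For $M\geq1$, let $\mc T_M$ be the set of orientation preserving $\mc C^1$ diffeomorphisms $\tau$ of $\R^d$ such that $|\nabla\tau|\leq M$ and $|(\nabla\tau)^{-1}|\leq M$. We fix a Borel version of $\psi$ and set
\[
\psi^\tau:=(\psi\circ\tau)\sqrt{\det\nabla\tau},\qquad\theta_\tau(w):=|\tau(w)-w|+|\nabla\tau(w)-I|.
\]

\begin{lemma}\label{lem:hellinger}
Assume \ref{A:fisher}. The constants below may depend on $M$.
\begin{enumerate}[label=(\roman*)]
\item For $\tau,\tilde\tau\in\mc T_M$, we have $\|\psi^\tau-\psi^{\tilde\tau}\|_{L^2}\leq C\sup_{\R^d}\big(|\tau-\tilde\tau|+|\nabla\tau-\nabla\tilde\tau|\big)$.
\item Let $\tau=\tau^{(N)}$ be random elements of $\mc T_M$ with $\sup_w\E\theta_\tau(w)^4=O(N^{-2})$. Then
\[
\E\|\psi^\tau-\psi\|_{L^2}^2=O(N^{-1}),\qquad\E\,\mu_0\big(\{\psi^\tau<\psi/2\}\big)=o(N^{-1}).
\]
\end{enumerate}
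\end{lemma}

\begin{proof}
Take $\mathfrak g$ from Theorem~\ref{thm:Haj}, enlarged so that $\mathfrak g\geq\psi$. The maps in $\mc T_M$ preserve null sets, and their Jacobians lie in $[M^{-d},M^d]$. Hence, almost everywhere,
\[
|\psi^\tau-\psi^{\tilde\tau}|\leq C|\tau-\tilde\tau|(\mathfrak g\circ\tau+\mathfrak g\circ\tilde\tau)+C|\nabla\tau-\nabla\tilde\tau|\,\mathfrak g\circ\tilde\tau.
\]
A change of variables proves (i).

For (ii), take $\tilde\tau$ to be the identity. Since $\tau^{-1}$ is $M$-Lipschitz,
\[
|\tau(w)-w|\leq M|\tau(\tau(w))-\tau(w)|\leq M\theta_\tau(\tau(w)).
\]
Thus $|\psi^\tau-\psi|\leq C\big(\theta_\tau\mathfrak g+(\theta_\tau\mathfrak g)\circ\tau\big)$, and for every Borel set $U$,
\begin{equation}\label{eq:local-hellinger}
\int_U|\psi^\tau-\psi|^2\di w\leq C\int_{U\cup\tau(U)}\theta_\tau^2\mathfrak g^2\di w.
\end{equation}
The choice $U=\R^d$ gives the first bound. Now let $U:=\{\psi^\tau<\psi/2\}$. On this set $\psi^2\leq4|\psi^\tau-\psi|^2$. By \eqref{eq:local-hellinger} and the Cauchy-Schwarz inequality,
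\begin{equation}\label{eq:lindeberg}
\E\mu_0(U)\leq\frac CN\int\mathfrak g(w)^2\,\P\big(w\in U\cup\tau(U)\big)^{1/2}\di w.
\end{equation}
The function $p_N(w):=\P(w\in U)$ takes values in $[0,1]$ and vanishes where $\psi=0$. Moreover, $\int p_N\psi^2\to0$ by \eqref{eq:lindeberg}. Hence $p_N\to0$ in $L^1_{\mathrm{loc}}(\R^d)$. If $\theta_\tau(0)\leq1$, then $\tau^{-1}$ maps $\{|w|\leq R\}$ into $\{|w|\leq M(R+1)\}$. Consequently,
\[
\int_{|w|\leq R}\P(w\in\tau(U))\di w\leq M^d\int_{|w|\leq M(R+1)}p_N\di w+CR^d\,\P(\theta_\tau(0)>1)\longrightarrow0.
\]
The probability in \eqref{eq:lindeberg} therefore tends to zero locally in Lebesgue measure. Since $\mathfrak g^2$ is integrable, the integral in \eqref{eq:lindeberg} tends to zero by dominated convergence.
\end{proof}

\end{document}
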